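# A Coordinatewise Proof of the Recovery Theorems for Box-Constrained Adaptive Projected Gradient Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of the recovery theorems of Zhao, Xu and Li for adaptive projected gradient thresholding (APGT) methods. They apply to signals whose sparse part lies in a box, either with unit steps and $\delta_{3s}<1/\sqrt3$, or with line search under two-sided bounds on the matrix and the steps. Recovery from accurate measurements is obtained by summing two scalar inequalities. Flawed measurements need no second analysis, because projection onto a convex set is nonexpansive. The rates are unchanged, and the bound on the noise constant for unit steps drops from $5.15$ to $3.72$. With an additional equality constraint, we obtain recovery with unit steps when $\delta_{3s}<1/\sqrt5$. Small examples show that our corrections to the printed statements are needed.

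**Keywords** projected gradient, $l_0$ constraints, compressed sensing, hard thresholding pursuit

**MSC(2010)** 90C26, 90C52, 94A12

## 1 Introduction

Many tasks in signal recovery and portfolio selection ask for a sparse vector that fits linear data and obeys simple constraints. For $A\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$, a common model is

$$\min\ \|y-Ax\|^2\quad\text{s.t.}\quad \sum_i x_i=d,\quad 0\le x\le u,\quad \|x\|_0\le s, \tag{1.1}$$

with or without the equality. Zhao, Xu and Li [1] proposed the APGT methods for this model. Their main result concerns the box-constrained case. It says that the iterates converge geometrically to the sparse signal [1, Theorem 2.4], and that this convergence is stable and robust [1, Theorem 2.6].

Earlier arguments for results of this type are of three kinds. The first, and the closest to ours, is Foucart's analysis of hard thresholding pursuit (HTP) [2]; see also [3, Theorem 6.18]. It is the simplest proof we know that reaches the threshold $1/\sqrt3$, and [1] adapts it to the box. It estimates the error on and off the selected support, carries the noise through both estimates, and combines them by bounding a root of a quadratic polynomial. The same device appears in [4, Lemmas 3.1 and 3.2], and the resulting noise term is still in use [5, Lemma 5]. The second kind starts from the sharp error bound for the thresholding operator [4, 6], as in [5]. For pursuit methods it gives a factor $(1+\sqrt5)/2$ where $\sqrt2$ is needed, so it misses the threshold. The third kind studies projections onto sparse symmetric sets [7, 8] and explains why the largest entries are the right ones to select.

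Our proof rests on one lemma about noiseless data. Each selected coordinate and each missed coordinate satisfies a scalar inequality, and the lemma is their sum. For noisy data, we compare the new iterate with the point that noiseless data would give *on the same support*. The lemma applies to that point as it stands, and nonexpansiveness bounds its distance from the iterate. Thus the noisy versions of the two estimates and the quadratic polynomial disappear, and the noise constant improves. The estimates of clipped vectors in [1] disappear as well. One argument covers both APGT methods and HTP.

Several ingredients are borrowed. The division into selected and missed coordinates and the form of the rate are Foucart's [2]. A comparison of one missed entry with one wrong entry is used to count iterations in [1, 2]. Moving entries to better-ranked positions is the exchange idea behind [7, 8]. For unconstrained least squares, the noise is separated by linearity of the pseudoinverse in [9], and nonexpansiveness plays that role here.

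Read literally, the recovery theorems of [1] are false in three respects. In each we adopt the reading that the proof in [1] itself uses:

- $\lambda_{\min}$ is a lower bound for $A^*A$, not its smallest nonzero eigenvalue.
- The sparse vector to be recovered lies in the box.
- The noisy estimate after $k$ steps bounds $x^k$, not $x^{k+1}$.

Section 1.1 fixes notation. Section 2 treats box constraints, with the main proof in Sections 2.2 and 2.3. Section 3 adds the equality constraint. Section 4 contains the examples, and Section 5 concludes.

### 1.1 Notations

Throughout, $1\le s\le n$, $u>0$, $\|\cdot\|$ is the Euclidean or spectral norm, and $f(z)=\|y-Az\|^2$. The vector $x_U$ agrees with $x$ on $U$ and vanishes on the complement $\overline U$. The matrix $A_U$ consists of the columns indexed by $U$. For $\Omega\subset\mathbb R^n$, put $\Omega(U)=\{z\in\Omega:\operatorname{Supp}(z)\subset U\}$. The set $I_s(v)$ consists of the indices of $s$ largest entries of $v$, with ties broken arbitrarily.

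For $t>0$, let

$$\delta_r(t)=\max_{|U|\le r}\|I-tA_U^*A_U\|,$$

so that $\delta_r=\delta_r(1)$ is the restricted isometry constant. If $|U|\le r$ and $\operatorname{Supp}(h)\subset U$, the definition gives

$$\|((I-tA^*A)h)_U\|\le\delta_r(t)\|h\|,\qquad \|(A^*e)_U\|\le\sqrt{1+\delta_r}\,\|e\|\quad(e\in\mathbb R^m). \tag{1.2}$$

The projection $p$ of a point $a$ onto a closed convex set $K$ satisfies $\langle a-p,q-p\rangle\le0$ for all $q\in K$. Adding two such inequalities gives $\|p-p'\|^2\le\langle a-a',p-p'\rangle$. Hence the projection is nonexpansive: $\|p-p'\|\le\|a-a'\|$.

## 2 The $l_0$ problem with box constraints

In this section, we minimize $f$ over

$$\Omega_1=\{x\in\mathbb R^n:0\le x\le u,\ \|x\|_0\le s\}.$$

### 2.1 Algorithms and general convergence

**APGT methods [1].** Choose $x^0\in\Omega_1$. For $k\ge0$, take a step $\mu_k>0$ and compute

$$v^k=x^k+\mu_kA^*(y-Ax^k),\qquad S^{k+1}=I_s(v^k),\qquad x^{k+1}\in\arg\min_{z\in\Omega_1(S^{k+1})}f(z). \tag{2.1}$$

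**APGT-C** uses $\mu_k=1$. **APGT-LS** has parameters $c>0$ and $0<\mu_{\min}<\mu_{\max}\le1/\|A\|^2$. It takes a trial step in $[\mu_{\min},\mu_{\max}]$ and shrinks it by a fixed factor until

$$f(x^{k+1})\le f(x^k)-c\|p^{k+1}-x^k\|^2,$$

where $p^{k+1}$ is the projection of $v^k$ onto $\Omega_1(S^{k+1})$.

We will use the following pairing. If $\|x\|_0\le s$ and $T=I_s(v)$, then $|\operatorname{Supp}(x)\setminus T|\le|T\setminus\operatorname{Supp}(x)|$. So each $i\in\operatorname{Supp}(x)\setminus T$ can be given its own *partner* $i'\in T\setminus\operatorname{Supp}(x)$, and $v_i\le v_{i'}$. We write $\tilde x$ for the vector obtained by moving each such entry $x_i$ to position $i'$.

For completeness, we first prove the general convergence results [1, Theorems 2.2 and 2.3]. The recovery estimates do not depend on them.

**Theorem 2.1.** *(1) The line search accepts every step $\mu_k\le1/(\|A\|^2+c)$.*

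*(2) Run APGT-LS, or APGT-C with $\|A\|<1$, and keep $x^{k+1}=x^k$ whenever $x^k$ is one of the minimizers in (2.1). Then $\{x^k\}$ is eventually constant, and its limit is a local minimizer of $f$ on $\Omega_1$.*

*Proof.* (1) Write $p=p^{k+1}$ and $v=v^k$. For $z\in\Omega_1$ we have $\tilde z\in\Omega_1(S^{k+1})$, $\|\tilde z\|=\|z\|$ and $\langle\tilde z,v\rangle\ge\langle z,v\rangle$. Hence $\|p-v\|\le\|\tilde z-v\|\le\|z-v\|$, so $p$ is a nearest point to $v$ in all of $\Omega_1$. Taking $z=x^k$ gives $\|p-x^k\|^2\le2\langle p-x^k,v-x^k\rangle$. Therefore

$$\begin{aligned}f(x^{k+1})\le f(p)&=f(x^k)-\tfrac{2}{\mu_k}\langle p-x^k,v-x^k\rangle+\|A(p-x^k)\|^2\\&\le f(x^k)-\big(\tfrac1{\mu_k}-\|A\|^2\big)\|p-x^k\|^2.\end{aligned}$$

(2) The values $f(x^k)$ do not increase, and for $k\ge1$ they are determined by $S^k$. So they are eventually constant. From then on $p^{k+1}=x^k$, and hence $x^{k+1}=x^k=:x^*$. Thus $x^*$ is a nearest point of $\Omega_1$ to $x^*-\frac{\mu_k}2\nabla f(x^*)$. On each convex piece $\Omega_1(T)$, $|T|=s$, that contains $x^*$, we get $\langle\nabla f(x^*),z-x^*\rangle\ge0$, so $x^*$ minimizes $f$ there. The finitely many other pieces are closed and miss a neighborhood of $x^*$. □

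### 2.2 Precise recovery from accurate measurements

The following lemma is the core of the paper. The vector $v$ that selects the support is arbitrary, which will let us reuse the lemma for flawed measurements.

**Lemma 2.2.** *Let $x\in\Omega_1$, $v\in\mathbb R^n$, $T=I_s(v)$ and $U=T\cup\operatorname{Supp}(x)$. Let $z$ minimize $\|A(z-x)\|$ over $\Omega_1(T)$. If $\delta_{2s}(\nu)\le\gamma<1$ for some $\nu>0$, then*

$$\|z-x\|\le\sqrt{\frac2{1-\gamma^2}}\ \|(v-x)_U\|.$$

*Proof.* Put $h=z-x$ and $w=v-x$. If $i\in T$, moving $z_i$ towards $x_i$ keeps $z$ feasible, so optimality gives $h_i(A^*Ah)_i\le0$. Hence

$$h_i^2\le(h-\nu A^*Ah)_i^2. \tag{2.2}$$

If $i\in\operatorname{Supp}(x)\setminus T$, the inequality $v_i\le v_{i'}$ reads $x_i\le w_{i'}-w_i$. Since $x_i>0$,

$$h_i^2=x_i^2\le2w_i^2+2w_{i'}^2. \tag{2.3}$$

All other $h_i$ vanish, and the pairs $\{i,i'\}$ are disjoint subsets of $U$. Summing and using (1.2), we obtain $\|h\|^2\le\gamma^2\|h\|^2+2\|w_U\|^2$. □

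For APGT-LS, we assume that there are numbers $0<\lambda_{\min}\le\lambda_{\max}$ such that the matrix and the accepted steps satisfy

$$\lambda_{\min}\|z\|^2\le\|Az\|^2\le\lambda_{\max}\|z\|^2\quad(\|z\|_0\le3s),\qquad \mu_{\min}\le\mu_k\le\mu_{\max}\le\frac1{\lambda_{\max}}. \tag{2.4}$$

We can now prove the main theorem.

**Theorem 2.3.** *Let $x\in\Omega_1$ and $y=Ax$.*

*(1) Assume (2.4) and put $\nu=2/(\lambda_{\min}+\lambda_{\max})$. Then APGT-LS satisfies, for all $k\ge0$,*

$$\|x^k-x\|\le\rho^k\|x^0-x\|,\qquad\rho=\sqrt{\frac{2(1-\mu_{\min}\lambda_{\min})^2}{1-(1-\nu\lambda_{\min})^2}}.$$

*If $\kappa:=\sqrt{\lambda_{\max}/\lambda_{\min}}\le1.64$, then $\rho<1$ for all $\mu_{\min}$ close enough to $1/\lambda_{\max}$.*

*(2) If $\delta_{3s}<1/\sqrt3$, then APGT-C satisfies, for all $k\ge0$,*

$$\|x^k-x\|\le\rho_1^k\|x^0-x\|,\qquad\rho_1=\sqrt{\frac{2\delta_{3s}^2}{1-\delta_{2s}^2}}<1.$$

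*Proof.* Choose constants as follows.

| | $\nu$ | $\gamma$ | $\eta$ | $\alpha$ |
|---|---|---|---|---|
| APGT-LS | $2/(\lambda_{\min}+\lambda_{\max})$ | $1-\nu\lambda_{\min}$ | $1-\mu_{\min}\lambda_{\min}$ | $\lambda_{\min}$ |
| APGT-C | $1$ | $\delta_{2s}$ | $\delta_{3s}$ | $1-\delta_s$ |

In both cases,

$$\delta_{2s}(\nu)\le\gamma<1,\qquad\delta_{3s}(\mu_k)\le\eta,\qquad\|Az\|^2\ge\alpha\|z\|^2\quad(\|z\|_0\le s). \tag{2.5}$$

For APGT-C this follows from the definition of $\delta_r$. For APGT-LS it holds because the eigenvalues of $A_U^*A_U$ lie in $[\lambda_{\min},\lambda_{\max}]$ when $|U|\le3s$.

Apply Lemma 2.2 with $v=v^k$ and $z=x^{k+1}$. Since $v^k-x=(I-\mu_kA^*A)(x^k-x)$ and $|U\cup\operatorname{Supp}(x^k)|\le3s$, (1.2) gives

$$\|(v^k-x)_U\|\le\eta\|x^k-x\|. \tag{2.6}$$

So each iteration multiplies the error by at most $\eta\sqrt{2/(1-\gamma^2)}$, which is $\rho$ or $\rho_1$.

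Finally, $\rho_1<1$ because $2\delta_{3s}^2+\delta_{2s}^2\le3\delta_{3s}^2<1$. As $\mu_{\min}\to1/\lambda_{\max}$, the rate $\rho$ tends to $(\kappa-\kappa^{-3})/\sqrt2$, and $\kappa-\kappa^{-3}<1.414$ for $\kappa\le1.64$. □

**Remarks**

(i) In [1, Theorem 2.4] the left side is $\|x^{k+1}-x\|$. That form follows because the rates are less than one.

(ii) Part (1) of that theorem is the case where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $A^*A$, so that $\kappa=\operatorname{cond}(A)$. The requirement on $\mu_{\min}$ is imposed in its proof. Condition (2.4) is weaker, since it concerns only sparse vectors.

(iii) The line search does accept steps in $[\mu_{\min},\mu_{\max}]$ when $c\le1/\mu_{\min}-\|A\|^2$, as in the proof of [1, Theorem 2.2]. By Theorem 2.1(1), $\mu_k=\mu_{\min}$ is such a step.

The iteration counts of [1, Corollary 2.5] can be read off from (2.3).

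**Corollary 2.4.** *In Theorem 2.3, let $x\ne0$ have smallest nonzero entry $\xi$, and let $k\ge0$. Then $x^{k+1}=x$ in each of the following cases:*

*(1) for APGT-LS, if $\rho<1$ and $\rho^k\|x^0-x\|\le\xi$;*

*(2) for APGT-C, if $\sqrt{2/3}\,\rho_1^k\|x^0-x\|\le\xi$.*

*Proof.* If $S^{k+1}$ misses an index of $\operatorname{Supp}(x)$, then (2.3) and (2.6) give $\xi\le\sqrt2\,\eta\|x^k-x\|$. This contradicts Theorem 2.3, since $\sqrt2\,\eta\le\rho<1$ in case (1) and $\sqrt2\,\eta<\sqrt{2/3}$ in case (2). So $x$ is feasible in (2.1), and by (2.5) it is the only minimizer. □

### 2.3 Approximate recovery from flawed measurements

We now apply the same lemma to noisy data and to signals that are not exactly sparse.

**Theorem 2.5.** *Let $y=Ax+e$ with $x\in\mathbb R^n$ and $e\in\mathbb R^m$. Let $S$ be any index set with $x_S\in\Omega_1$.*

*(1) Under (2.4), APGT-LS satisfies, for all $k\ge0$,*

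$$\|x^k-x_S\|\le\rho^k\|x^0-x_S\|+\tau\Big(\sum_{j=0}^{k-1}\rho^j\Big)\|Ax_{\overline S}+e\|,$$

*where $\rho$ and $\nu$ are as in Theorem 2.3 and*

$$\tau=\frac{\mu_{\max}\sqrt{2(1+\delta_{2s})}}{\sqrt{1-(1-\nu\lambda_{\min})^2}}+\frac1{\sqrt{\lambda_{\min}}}.$$

*(2) If $\delta_{3s}\le1/\sqrt3$, then APGT-C satisfies the same estimate with $\rho$ and $\tau$ replaced by $\rho_1$ and*

$$\tau_1=\sqrt{\frac2{1-\delta_{2s}}}+\frac1{\sqrt{1-\delta_s}}<3.72.$$

*Proof.* Replacing $(x,e)$ by $(x_S,Ax_{\overline S}+e)$, we may assume $x\in\Omega_1$. We use the constants in (2.5).

Let $z$ minimize $\|A(z-x)\|$ over $\Omega_1(S^{k+1})$. Then $Ax^{k+1}$ and $Az$ are the projections of $Ax+e$ and $Ax$ onto the same compact convex set $A\Omega_1(S^{k+1})$. Since $x^{k+1}-z$ is supported in $S^{k+1}$,

$$\sqrt\alpha\,\|x^{k+1}-z\|\le\|Ax^{k+1}-Az\|\le\|e\|.$$

Lemma 2.2 with $v=v^k$ bounds $\|z-x\|$, and now $v^k-x=(I-\mu_kA^*A)(x^k-x)+\mu_kA^*e$. By (1.2) and the triangle inequality,

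$$\|x^{k+1}-x\|\le\sqrt{\frac2{1-\gamma^2}}\Big(\eta\|x^k-x\|+\mu_k\sqrt{1+\delta_{2s}}\,\|e\|\Big)+\frac{\|e\|}{\sqrt\alpha}.$$

Iterating proves both estimates. Finally, $\tau_1\le(1+\sqrt2)(1-1/\sqrt3)^{-1/2}<3.72$. □

**Remarks**

(i) The constants in [1, Theorem 2.6] have the same first summands as ours. Their second summands are $\sqrt{1+\delta_s}/\lambda_{\min}$ and $\sqrt{1+\delta_s}/(1-\delta_{2s})$. Ours are no larger, because $\alpha\le1+\delta_s$ and $\delta_s\le\delta_{2s}$.

(ii) The proofs also apply to HTP, where there is no box and entries are ranked by magnitude. Inequality (2.2) is unchanged, and (2.3) follows from $|x_i|-|w_i|\le|v_i|\le|v_{i'}|=|w_{i'}|$. This gives Foucart's theorem [2] for real data, with $3.72$ in place of $5.15$.

## 3 The $l_0$ problem with equality and box constraints

In this section, we run the same methods on

$$\Omega_2=\Big\{x\in\Omega_1:\sum_ix_i=d\Big\},\qquad0<d\le su.$$

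Moving entries preserves their sum, so Theorem 2.1 holds with the same proof. A remark in [1, Section 3] asserts without proof that the recovery results also carry over. With the same constants this is false (Example 4.3), but it is true up to a factor $\sqrt2$.

**Theorem 3.1.** *With $\Omega_2$ in place of $\Omega_1$, and under the same remaining assumptions, the error estimates of Theorems 2.3 and 2.5 hold with each of $\rho,\tau,\rho_1,\tau_1$ multiplied by $\sqrt2$. In particular, if $\delta_{3s}<1/\sqrt5$, $x\in\Omega_2$ and $y=Ax$, then APGT-C converges geometrically to $x$.*

*Proof.* It suffices to prove Lemma 2.2 for $\Omega_2$ with an extra factor $\sqrt2$. Keep its notation and put $q=z-\tilde x$. Since $\tilde x\in\Omega_2(T)$, optimality gives $\langle q,A^*Ah\rangle\le0$. Hence

$$\langle q,h\rangle\le\langle q,(I-\nu A^*A)h\rangle\le\gamma\|q\|\|h\|.$$

Inequality (2.3) is still valid, and $h-q=\tilde x-x$. Therefore

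$$(1-\gamma^2)\|h\|^2\le\|h\|^2-2\gamma\|q\|\|h\|+\|q\|^2\le\|h-q\|^2=2\sum_{i\notin T}x_i^2\le4\|w_U\|^2.$$

Finally, $\sqrt2\rho_1<1$ when $5\delta_{3s}^2<1$. □

## 4 Examples

The first three examples justify our changes to the statements of [1]. The last shows that little room is left in the threshold of Theorem 2.3(2).

**Example 4.1 (Full row rank is not enough).** Let $A=(1\ \ 1)$ and $y=s=u=1$. This matrix has full row rank and one nonzero singular value, so its usual condition number is $1$. Starting from $x^0=(0,1)$, the iterates never move, whatever the steps. They do not approach the solution $(1,0)$.

**Example 4.2 (The box and the index).** Let $A=1$ and $n=s=u=1$. If $x=2$ and $e=0$, the iterates stay in $[0,1]$ and cannot converge to $x$. If $x=x^0=1/2$ and $e=1/4$, then $x^1=3/4$. The estimate printed in [1, Theorem 2.6] would give $x^1=x$ at $k=0$.

**Example 4.3 (The equality constraint).** Let $n=2$, $s=d=u=1$ and $1/2<\delta<1/\sqrt3$. Take $A^*A=I-\frac\delta2aa^*$ with $a=(1,-1)$, so that $\delta_{3s}=\delta$. For $x=(1,0)$, $y=Ax$ and $x^0=(0,1)$, APGT-C on $\Omega_2$ gives $v^0=(1-\delta,\delta)$. Thus $x^k=x^0$ for all $k$.

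**Example 4.4 (A cycle above $2-\sqrt2$).** Let $n=3$, $s=u=2$ and $2-\sqrt2<\delta<1$. Take $A^*A=I+\delta(I-\frac12aa^*)$ with $a=(1,1,-\sqrt2)$. The matrix in parentheses is a reflection, so $\delta_{3s}=\delta$. Let $x=(1,1,0)$ and $y=Ax$. For APGT-C on $\Omega_1$, the starting point

$$x^0=\frac{(0,\ 2-2\delta,\ \sqrt2\delta)}{2-\delta}\qquad\text{gives}\qquad v^0=\frac{(2-2\delta^2,\ 2-2\delta,\ \sqrt2\delta)}{2-\delta}.$$

These vectors agree on $\{2,3\}$, so $x^0$ is the least squares solution on that support. The second entry of $v^0$ is strictly the smallest, so $S^1=\{1,3\}$. By symmetry, $x^1$ is $x^0$ with its first two entries exchanged, and $x^2=x^0$. Hence $1/\sqrt3\approx0.577$ cannot be replaced by any number greater than $2-\sqrt2\approx0.586$.

Examples 4.2–4.4 can be made underdetermined. Append a diagonal block $B\in\mathbb R^{(N-1)\times N}$ with $B^*B=I-\frac1N\mathbf 1\mathbf 1^*$ and $N$ large, and extend all vectors by zeros. Then $\delta_{3s}(B)\le3s/N$, and the iterates are unchanged.

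## 5 Concluding remarks

We have derived the box-constrained recovery theorems of [1], with the three corrections listed in the introduction, from the scalar inequalities (2.2) and (2.3) and the nonexpansiveness of a projection. The rates and iteration counts are those of [1], and the noise constants are no larger. For APGT-C, the best possible threshold on $\delta_{3s}$ lies between $1/\sqrt3$ and $2-\sqrt2$ with box constraints, and between $1/\sqrt5$ and $1/2$ when the equality is added. We have not determined either value.
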